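\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title{Fixation in Evolutionary Games with Many Strategies:\\ the Range of the Diffusion Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fixation probabilities are routinely computed from Kimura's diffusion, which for two strategies and $N$ individuals is accurate when the selection intensity satisfies $w\ll N^{-1/2}$. We show that the range in which it is accurate for \textit{all} multiplayer games shrinks towards the weak selection limit as the number $m$ of strategies grows. For the Moran process with bounded payoffs and a fixed number of players, the diffusion gives every fixation probability with vanishing relative error if $w\ll N^{-1+2/(m+1)}$ and $m\ge3$, whatever the deterministic dynamics. Conversely, for $w\ge N^{-1+4000/m}$ and large $N$ there are nine-player games, with payoffs depending on $N$ and $w$, in which one strategy fixates with probability tending to one, while Kimura's diffusion and the full Fokker-Planck approximation both predict that another one does.
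\end{abstract}

\maketitle

\section{Introduction}
In evolutionary game theory, strategies spread according to the payoffs they earn against one another. In a finite population without mutation one of them eventually fixates~\cite{Nowak}. The probability and the mean time of this event have explicit formulas for two strategies~\cite{Antal}, but not in general for more~\cite{Ferreira}. One therefore replaces the population by a diffusion~\cite{Kimura,Traulsen}, and recent calculations of multi-allele fixation probabilities start from this replacement~\cite{Braga,Yuzbashyan}.

Mobilia and Assaf~\cite{MA} asked how strong selection may be before the replacement fails. Comparing WKB theory with the linear-noise Fokker-Planck approximation in $2\times2$ games, they arrived at the criterion $w\ll N^{-1/2}$, and they pointed to games with more strategies as the next case. For two strategies, relative error estimates were later proved by Chalub and Souza~\cite{Chalub}, and at fixed $w$ the diffusion is known to be able to select the wrong attractor~\cite{Zhou}. These results use one-dimensional formulas. Error bounds of the classical kind~\cite{Ethier,Gackou} are additive, so they do not control exponentially small probabilities.

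Here we study this question for any number $m$ of strategies. The criterion $w\ll N^{-1/2}$ turns out to hold uniformly over all games with three strategies. For multiplayer games with many strategies it is false: the uniform range is $w\ll N^{-1+\alpha}$ with $\alpha$ of order $1/m$. The reason is that a population has about $(Nw)^{(m-1)/2}$ states that noise does not immediately confuse. We show that the error of the diffusion is amplified by at most this number. We then construct games that use such states as a counter, and so turn a bias of about $N^{-2}$ into a change of winner.

The upper bound on the error uses the ancestral selection graph~\cite{Krone}, Nummelin splitting~\cite{Nummelin}, and space-filling tours~\cite{Platzman}. It refines the fact that relative errors in a finite Markov chain are amplified by at most the order of its number of states~\cite{OCinneide}. Testing a coin with a counter goes back to Hellman and Cover~\cite{Hellman}. The limits that noise puts on memory, and the ability of replicator dynamics to compute, are studied in Refs.~\cite{Braverman,Andrade}.

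\section{The models}
In a $d$-player game with $m$ strategies~\cite{Gokhale}, a player of type $i$ who meets types $j_2,\dots,j_d$ receives $A(i,j_2,\dots,j_d)\in[-1,1]$. Matrix games have $d=2$. If $n_i=Nx_i$ individuals have type $i$, its mean payoff and fitness are
\[
\Pi_i(x)=\sum_{j_2,\dots,j_d}A(i,j_2,\dots,j_d)\,x_{j_2}\cdots x_{j_d},\qquad f_i=1+w\Pi_i,\qquad 0\le w\le\tfrac12 .
\]
The convention $1-w+w\Pi_i$ of Ref.~\cite{MA} differs by a shift of the payoffs.

In the \textit{Moran process} (M), an individual of type $i$ replaces one of type $j$ at rate $n_in_jf_i$. The customary division by $\bar f=\sum_ix_if_i$ only changes time by a factor $1+O(w)$, and we omit it. Expanding the generator to second order gives the full \textit{Fokker-Planck approximation} (FP),
\[
L^{\rm FP}=\sum_{i,j}x_ix_jf_i\left[N(\partial_i-\partial_j)+\tfrac12(\partial_i-\partial_j)^2\right].
\]
Our statements about FP apply to any solution of its martingale problem. Setting $f_i=1$ in the second-order term gives \textit{Kimura's diffusion} (K),
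\[
L^{\rm K}=\sum_{i,j}x_i(\delta_{ij}-x_j)\partial_i\partial_j+N\sum_ix_i(f_i-\bar f)\partial_i .
\]
All three processes start from the same state $x$, with $Nx$ integer. We write $\phi_i$ for the fixation probability of strategy $i$ and $\tau$ for the mean fixation time.

\begin{theorem}\label{t1}
Let $m,d\ge2$ and $\kappa=\max\{1,(m-1)/2\}$. There is $C=C(m,d)$ such that, whenever $N\ge2$ and
\[
\Delta:=C\,(Nw+\ln N)^{1+\kappa}/N\le1,
\]
every game and every initial state with $x_i>0$ satisfy
\[
e^{-\Delta}\le\phi_i^{\rm M}/\phi_i^{\rm K}\le e^{\Delta}.
\]
Moreover $\tau^{\rm M}\le e^\Delta\tau^{\rm K}+C/(Nw+\ln N)$, and the same holds with {\rm M} and {\rm K} exchanged.
\end{theorem}

\begin{theorem}\label{t2}
Fix $m>4000$. For all large $N$ and all $w\in[N^{-1+4000/m},\frac12]$ there are a nine-player game with $m$ strategies and an interior initial state such that, as $N\to\infty$,
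\[
\phi_1^{\rm M}\to1,\qquad\text{whereas}\qquad\phi_2^{\rm K}\to1\quad\text{and}\quad\phi_2^{\rm FP}\to1 .
\]
\end{theorem}

Let $\alpha(m,d)$ be the supremum of the exponents $\alpha$ for which $\phi_i^{\rm M}/\phi_i^{\rm K}\to1$ uniformly over games, initial states and $w\le N^{-1+\alpha}$. A single mutant of constant fitness $1-w$ among residents of fitness $1$ has
\[
\phi^{\rm M}=\frac{(1-w)^{-1}-1}{(1-w)^{-N}-1},\qquad\phi^{\rm K}=\frac{e^w-1}{e^{Nw}-1}.
\]
The ratio tends to $e^{-1/2}$ at $w=N^{-1/2}$, so $\alpha(m,d)\le1/2$. The two theorems therefore give
\begin{equation}\label{alpha}
\alpha(2,d)=\alpha(3,d)=\frac12\quad(d\ge2),\qquad\quad
\frac2{m+1}\le\alpha(m,d)\le\frac{4000}m\quad(m\ge3,\ d\ge9).
\end{equation}
Below, unspecified positive constants $C$ depend only on $m$ and $d$.

\section{Ancestral theory of general games}
It is enough to prove Theorem~\ref{t1}, with error $C\sigma^{1+\kappa}/N$, when
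\begin{equation}\label{norm}
f_i=1+\sigma\Pi_i/N,\qquad 0\le A\le1,\qquad\sigma\ge\ln N .
\end{equation}
Indeed, multiplying all fitnesses by a constant only changes the time unit of M, and adding a constant does not change K. With $w'=w/(1-w)$, we can thus compare along the chain
\[
{\rm M}[1+w\Pi]={\rm M}[1+w'(\Pi+1)]\approx{\rm K}[w'\Pi]\approx{\rm M}[1+w'(\Pi+2)]={\rm M}[1+w(\Pi+1)]\approx{\rm K}[w\Pi].
\]
Each $\approx$ is an instance of (\ref{norm}) with $\sigma=6Nw+\ln N$, and each equality changes time by a factor $1+O(w)$.

Put $t=1/\sigma$, and let $R$ be the least multiple of $32$ above $C_0\sigma$, where the constant $C_0$ is chosen below. By enlarging the constant in Theorem~\ref{t1}, we may assume that $N$ is large and $R^2\le N$.

\subsection*{The ancestral graph}
Under (\ref{norm}), each individual copies each other individual at rate $1$. In addition, at rate $\sigma$ it picks $d$ individuals with replacement, and copies the first with probability given by $A$ evaluated at their types.

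Tracing a sample backwards in time gives a graph of lines. Each ordered pair of lines merges at rate $1$, and each line has a selective event at rate $\sigma$. At such an event $d$ lines are picked in turn. Each pick is any given existing line with probability $\eps$, and is otherwise a new line. Types are assigned to the lines present at time $0$, the \textit{leaves}, and are propagated forwards by the copying rules.

For $\eps=1/N$, with leaves drawn from the population without replacement, this produces a sample from M. For $\eps=0$, with independent leaves of law $x$, it produces a sample from K. The latter is the ancestral duality~\cite{Krone}, obtained by applying $L^{\rm K}$ to monomials.

We use all $\eps\in[0,1/N]$, capping $\eps$ at $1/K$ when there are $K$ lines. As long as $K\le N$, the graphs are \textit{consistent}: the ancestry of a subset of the lines is a graph of the same kind. This is because a picked line outside that ancestry is new to it.

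\begin{lemma}\label{size}
Let $C_0$ be large, and run the graph for a time $t$ from any number $K_0$ of lines. Except with probability $e^{-R/50}$, it never has more than $\max\{K_0,R/32\}+R/32$ lines, and it has at most $R/16$ lines once a time $t/2$ has elapsed. In {\rm M} and {\rm K}, the number $n_f$ of periods of length $t$ until fixation satisfies $\E n_f^2\le e^{C_1\sigma}$, with $C_1$ independent of $C_0$.
\end{lemma}

\pf The number $K$ decreases by one at rate $K(K-1)$, and increases by at most $d$ at rate $\sigma K$. Let $\ell\ge16e^d\sigma$ be an integer. For $K>\ell$, the generator applied to $e^{-\ell^2/K}$ is at most $-\frac14\ell^2e^{-\ell^2/K}$. Hence $K\le\ell$ is reached within time $t/2$, except with probability $e^{\ell-\ell^2t/8}\le e^{-\ell}$.

The generator applied to $e^K$ is negative for $K\ge\ell$ and at most $\sigma\ell e^{\ell+d}$ otherwise. So $K$ reaches $\max\{K_0,\ell\}+\ell$ within time $t$ with probability at most $(1+\ell e^d)e^{-\ell}$. Taking $\ell=R/32$ proves the first claim.

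Now take $\ell=\lceil16e^d\sigma\rceil$. From $K\le\ell$ lines, the next $K-1$ events are all mergers with probability $\prod_{j<K}j/(j+\sigma)\ge2^{-\ell-\sigma}$. They then take a mean time of at most $1$. A sample whose graph passes through a single line has only one type. Thus, from any state, fixation occurs by time $3$ with probability at least $e^{-C\sigma}$.\epf

\subsection*{The sample chain}
We now interpolate between M and K on the common state space of compositions $y\in\mathbb N^m$ with $|y|=R$. One step has two parts.

First, \textit{thin} $y$ by keeping each individual with probability $1/2$, and call the result $k$. Second, run the graph from $R$ lines for a time $t$, assign distinct uniformly chosen individuals of $k$ to the leaves, and read off the composition of the $R$ lines. The graph \textit{fails} if it ever has more than $2R$ lines or ends with more than $R/4$ leaves. If it fails, or if $|k|<R/4$, the outcome is a cemetery $\dagger$. Let $W^\circ_\eps(k,\cdot)$ be the law of the outcome.

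In place of $W^\circ_\eps$ we use the slightly modified kernel
\[
W_\eps(k,\cdot)=\zeta\,\delta_\ddagger+(1-\zeta)\left[\eta\,{\rm Unif}_k+(1-\eta)W^\circ_\eps(k,\cdot)\right],\qquad\eta=e^{-R/100},\quad\zeta=e^{-R/300}.
\]
Here ${\rm Unif}_k$ is uniform on the set consisting of $\dagger$ and the states that contain only types present in $k$. The second cemetery $\ddagger$ will serve to measure time. The chain is stopped at $\dagger$, at $\ddagger$, and at states with only one type. No step creates a type, and the support of $W_\eps(k,\cdot)$ does not depend on $\eps$.

\begin{lemma}\label{score}
Under $W_\eps(k,\cdot)$, the score $\partial_\eps\ln W_\eps(k,\cdot)$ exceeds $v$ in absolute value with probability at most $2e^{1-v/(CR)}$.
\end{lemma}

\pf Assume $|k|\ge R/4$, since otherwise the score vanishes. Let $E$ be a set of outcomes and $p=W^\circ_\eps(k,E)$. Call a quantity \textit{negligible} if it is at most $R^Ce^{-R/50}$. We show that, for every integer $1\le H\le R$,
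\begin{equation}\label{key}
|\partial_\eps p|\le CRH(p+e^{-H})+\text{negligible}.
\end{equation}
This suffices. If $\tilde p=W_\eps(k,E)$ is nonzero, then $\tilde p\ge e^{-R/70}$. Choosing $H=\lceil\ln(e/\tilde p)\rceil$ gives $|\partial_\eps\tilde p|\le CR\tilde p\ln(e/\tilde p)$. Apply this to the sets on which the score is above $v$ or below $-v$.

\textit{Step 1: a formula for the derivative.}
Cut the graph at a time $s\in(0,t)$, discard the case in which it has already failed, and label its $K\le2R$ lines in random order. Let $G(\xi)$ be the probability that the final composition lies in $E$, given $K$ and the types $\xi_1,\dots,\xi_K$ of these lines. This is a symmetric function.

Add $r=R/8$ spare lines at time $s$, and continue all $K+r$ lines back to time $0$. By Lemma~\ref{size}, the enlarged graph fails with negligible probability: if $s\ge t/2$ it has time to shrink, and if $s<t/2$ it starts, with overwhelming probability, from at most $3R/16$ lines. Assigning individuals of $k$ to its leaves gives types $\xi_1,\dots,\xi_{K+r}$ that are exchangeable given $K$. On failure we set them all equal to $1$.

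By consistency, $\E G\le p+\text{negligible}$, and spare lines can play the part of new lines. Differentiating the jump rates therefore gives, up to a negligible term,
\begin{equation}\label{duh}
\partial_\eps p=\sigma\int_0^t\E\sum_{b\le K}\sum_\pi\partial_\eps P_\eps(\pi)\,D_b(\pi)\,ds,\qquad
D_b(\pi)=A(\xi_{\pi_1},\dots,\xi_{\pi_d})\left[G(\xi^{b\leftarrow\pi_1})-G(\xi)\right].
\end{equation}
Here $\pi$ runs over the patterns of $d$ picks, $P_\eps(\pi)$ is the probability of the pattern, and $\xi^{b\leftarrow a}$ is $\xi$ with $\xi_b$ replaced by $\xi_a$. We used $\sum_\pi\partial_\eps P_\eps(\pi)=0$. If $\dagger\in E$, the same formula follows by passing to the complement of $E$.

Call a term of the integrand \textit{acceptable} if its contribution to (\ref{duh}) is bounded by the right side of (\ref{key}). Since $\sigma t=1$, the term $RH(\E G+e^{-H})$ is acceptable.

\textit{Step 2: duplications.}
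For $h\ge1$ define
\[
S_i(h)=\E\sum_{a\ne b\le K}G(\xi^{b\leftarrow a})\,{\bf1}\{\xi_a=i,\text{ and at most $h$ of the $K-1$ lines other than $b$ have type }i\}.
\]
Read forwards, a merger duplicates a line. Let $\cal N$ count the duplications of type $i$ that occur while at most $h$ lines have this type, with ${\cal N}=0$ on failure. Ordered pairs merge at rate $1$, so $\int_0^tS_i(h)\,ds=\E[{\cal N};E]$ up to a negligible term.

Condition on the history of the number of lines. By symmetry, a duplication from $K-1$ to $K$ lines acts on a uniformly chosen line, whatever the earlier compositions were. Hence
\[
\E e^{\cal N}\le\E\prod_{\rm mergers}\left(1+\frac{2h}{K-1}\right)\le e^{4hRt}\le e^{Ch}.
\]
The second inequality holds because the product, multiplied by $\exp(-\int2hK\,ds)$, is a martingale for the backward process stopped at failure. It follows that $\E[{\cal N};E]\le Ch(p+e^{-h})$. Thus $S_i(C'H)$ is acceptable for any constant $C'\ge1$, and so is $S_i(2R)/R$.

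\textit{Step 3: the leading patterns.}
Recall that $\eps R^2\le1$. If all picks are distinct new lines, then $\partial_\eps P_\eps=-dK+O(1)$. If one pick is a given old line and the others are distinct new lines, then $\partial_\eps P_\eps=1+O(1/R)$. A pattern with $j$ picks of existing lines has $\partial_\eps P_\eps=O(\eps^{j-1})$.

For each $b$, the error terms and the remaining patterns thus have total weight $O(1)$. Their weight on patterns whose first pick is a given old line is $O(1/R)$. Also, $\E G(\xi^{b\leftarrow a})=\E G$ given $K$ when $a$ is a spare line. These patterns therefore contribute $O(R\,\E G+\sum_iS_i(2R)/R)$, which is acceptable. Up to acceptable terms we are left with
\begin{equation}\label{lead}
\sum_{l=1}^d\E\sum_{a\ne b\le K}\left[D_b(\text{pick $l$ is $a$, the others new})-D_b(\text{all new})\right].
\end{equation}

Let $\nu$ be the composition of the $K$ lines and $\nu'$ that of the spare lines. Put $\hat x=\nu'/r$ and $\delta=\nu-K\hat x$. In every term where $b$ copies a new line, exchange the labels of these two lines, so that the argument of $G$ becomes $\xi$. Then average over the remaining new picks. This replaces them in $A$ by $\hat x$, with an error $O(1/R)$ that is again acceptable.

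For $l\ge2$, let $A_l$ be the bilinear form obtained from $A$ by keeping slots $1$ and $l$ and inserting $\hat x$ in the others. The $l$th term of (\ref{lead}) becomes the expectation of $G$ times
\[
A_l(\nu,\nu)-KA_l(\hat x,\nu)-KA_l(\nu,\hat x)+K^2A_l(\hat x,\hat x)=A_l(\delta,\delta).
\]
The term $l=1$ becomes the sum over $i$ of
\begin{equation}\label{slot}
\E\sum_{a\ne b}{\bf1}\{\xi_a=i\}\Pi_i(\hat x)G(\xi^{b\leftarrow a})+\E\left[\Pi_i(\hat x)(K^2\hat x_i-2K\nu_i)G\right].
\end{equation}

\textit{Step 4: cancellation.}
Let $X=\max_i\delta_i^2/(\nu_i+\nu_i')$, with $0/0=0$. Given $K$ and $\nu+\nu'$, the count $\nu_i$ is hypergeometric with $\nu_i+\nu_i'$ draws, and $\delta_i$ is $1+K/r\le17$ times its deviation from the mean. Hoeffding's inequality~\cite{Hoeffding} gives $\PP(X>v)\le Ce^{-v/C}$. Consequently $R\,\E[G\,(H+X^2/H)]$ is acceptable. From the definition of $X$,
\[
\nu_i\le C(\nu_i'+X),\qquad|A_l(\delta,\delta)|\le CRX .
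\]
This disposes of the terms $l\ge2$.

In the first sum of (\ref{slot}), pool line $b$ with the spare lines, and let $j$ be the number of lines of type $i$ in the pool. Consider first $j\le H$. If more than $C'H$ of the other $K-1$ lines have type $i$, with $C'$ large, then $X\ge\nu_i/C$, and the tail of $X$ bounds the contribution by $CRe^{-H}$. The rest is at most $S_i(C'H)$. Both are acceptable. So is the second term of (\ref{slot}) on the event $\nu_i'<H$, where its weight is $O(R(H+X))$.

Now let $j>H$. Given the composition of the pool and the types outside it, $\xi_b=i$ has probability $j/(r+1)$. Reshuffling the pool leaves $G(\xi^{b\leftarrow a})$ unchanged and changes $\Pi_i(\hat x)$ by $O(1/R)$. At an acceptable cost we may therefore insert the factor ${\bf1}\{\xi_b=i\}(r+1)/j$. When $\xi_b=i$ we have $\xi^{b\leftarrow a}=\xi$ and $j=\nu_i'+1$. What remains of (\ref{slot}) is the expectation, on $\{\nu_i'\ge H\}$, of $\Pi_i(\hat x)G$ times
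\[
\frac{(r+1)\nu_i(\nu_i-1)}{\nu_i'+1}-2K\nu_i+K^2\hat x_i
=\frac{\delta_i^2}{\hat x_i}+O\!\left(R\Big(1+\frac{\nu_i}{\nu_i'}\Big)^2\right)=O\!\left(R\Big(H+\frac{X^2}H\Big)\right).
\]
This is acceptable, and (\ref{key}) follows.\epf

\section{Fixation in general games}
Lemma~\ref{score} concerns one step, while fixation may take exponentially many. The next lemma bounds the accumulated effect without using any property of the deterministic dynamics.

\begin{lemma}\label{stable}
Start the sample chain from a law that does not depend on $\eps$, and let $h_\eps>0$ be the probability that it ends in a given absorbing state. Then
\[
|\partial_\eps\ln h_\eps|\le CR\left[R^\kappa+\ln(1/h_\eps)\right].
\]
\end{lemma}

\pf \textit{Step 1: renewals.}
Give each state $y$ the label $c(y)$, where $c_i(y)=\lfloor\sqrt{y_i/2}\rfloor$ if $y_i\ge200$ and $c_i(y)=0$ otherwise. Labels are lattice points within distance $O(1)$ of the sphere of radius $\sqrt{R/2}$, so there are $O(R^{(m-1)/2})$ of them. To a label $c$ attach the cell $Q_c=\{k:\lfloor\sqrt{k_i}\rfloor=c_i\text{ for all }i\}$, and set
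\[
a(y,c)=|Q_c|\min_{k\in Q_c}\PP(y\text{ is thinned to }k).
\]
The cells are disjoint. We can thus realize the thinning so that, with probability $a(y,c)$, a \textit{renewal at $c$} is declared and $k$ is drawn uniformly from $Q_c$. Stirling's formula gives
\begin{equation}\label{gauss}
a(y,c)\ge e^{-C(1+|c-c(y)|^2)}\qquad\text{if }|c_i-c_i(y)|\le c_i(y)/10\text{ for all }i.
\end{equation}
In particular, every thinning is a renewal with probability at least $e^{-C}$.

\textit{Step 2: arrows.}
From a renewal at each label, and also from the initial law, run an independent excursion up to the next renewal or absorption. Draw an arrow from its start to its end. The number of steps in an excursion has a geometric tail. By Lemma~\ref{score}, the sum $\Sigma_c$ of the absolute scores along it satisfies $\E e^{\Sigma_c/(CR)}\le2$. Jensen's inequality then gives, for any event $\cal E$ of positive probability determined by the arrows,
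\begin{equation}\label{jensen}
|\partial_\eps\ln\PP({\cal E})|\le\E\Big[\sum_c\Sigma_c\,\Big|\,{\cal E}\Big]\le CR\left[R^{(m-1)/2}+\ln(1/\PP({\cal E}))\right].
\end{equation}

Successive renewals form a finite absorbing Markov chain. Let $\cal F$ be the event that the arrows contain no cycle, loops included. The forest formula for absorption probabilities (Ref.~\cite{FW}, Chapter 6, Lemma 3.3) states that
\[
h_\eps=\PP({\cal F},\text{ and the arrows lead from the initial node to the given state})/\PP({\cal F}).
\]
By (\ref{jensen}), it remains to prove $\PP({\cal F})\ge e^{-CR^\kappa}$.

\textit{Step 3: breaking the cycles.}
For every label $c$, condition on the first outcome $y_c$ of its excursion. If $y_c$ is absorbing, the arrow is determined. Otherwise call $c\to c(y_c)$ the default arrow. It has conditional probability at least $e^{-C}$.

Supports cannot grow along arrows. Hence the labels on a cycle of default arrows have a common support $S$, with $e:=|S|-1\ge1$. Mark one arrow on each such cycle, and call its head $z$ the representative of the cycle. Let $\ell\ge1$ be the power of two with $10\ell\le\min_{i\in S}z_i<20\ell$. Group the representatives into boxes according to $S$, $\ell$ and the vector $\lfloor z/\ell\rfloor$.

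A box contains $O(\ell^e)$ labels. Its representatives can be ordered as $z^1,\dots,z^n$ with
\begin{equation}\label{tour}
\sum_j\left(1+|z^{j+1}-z^j|^2\right)\le C\ell^{\max\{2,e\}}.
\end{equation}
To see this, drop a coordinate of order $\sqrt R$. Since labels lie near the sphere, this changes distances by at most a constant factor and an additive constant. Then order the points along a curve $\gamma$ from $[0,1]$ onto an $e$-dimensional cube of side $\ell$, with $|\gamma(s)-\gamma(s')|\le C\ell|s-s'|^{1/e}$. For $e\ge2$, concavity gives $\sum_j|s_{j+1}-s_j|^{2/e}\le n^{1-2/e}$, and for $e=1$ the sum is at most $1$. This proves (\ref{tour}).

For $j<n$, redirect the marked arrow with head $z^j$ to $z^{j+1}$. The bound (\ref{gauss}) applies to this arrow. For the marked arrow with head $z^n$, require instead that the first thinning removes all individuals of a type $i\in S$ with $z^n_i<20\ell$. This has probability at least $\exp(-C\ell^2)$, and the arrow then ends at a smaller support or at an absorbing state. Keep all other default arrows. The resulting configuration has no cycle.

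For given $S$ and $\ell$, the boxes lie within $O(\ell)$ of finitely many spheres of dimension $e-1$, so there are $O((\sqrt R/\ell)^{e-1})$ of them. The arrows are conditionally independent, and hence
\[
\ln\frac1{\PP({\cal F})}\le CR^{(m-1)/2}+C\sum_{e=1}^{m-1}\ \sum_{\ell\le\sqrt R}\Big(\frac{\sqrt R}\ell\Big)^{e-1}\ell^{\max\{2,e\}}\le CR^\kappa,
\]
where $\ell$ runs over powers of two.\epf

\noindent\textit{Proof of Theorem~\ref{t1}.}
We may assume that $x$ contains at least two types. Start the sample chain from $R$ independent draws of law $x$. Let $h_\eps(x)$ be its probability of ending in the pure state $i$, and $h^\ddagger_\eps(x)$ that of ending in $\ddagger$.

Both are at least $e^{-CR}$. For $h_\eps$, the sample contains type $i$ with probability at least $1/N$, the thinning may keep only this type, and ${\rm Unif}_k$ may then be used. For $h_\eps^\ddagger$, the sample contains two types with probability at least $1/N$, and the chain is then killed with probability $\zeta$. Integrating Lemma~\ref{stable} over $0\le\eps\le1/N$ gives
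\begin{equation}\label{comp}
|\ln(h_{1/N}/h_0)|+|\ln(h^\ddagger_{1/N}/h^\ddagger_0)|\le CR^{1+\kappa}/N .
\end{equation}

\textit{The diffusion.} Let $P_t$ be the semigroup of K. By duality and Lemma~\ref{size}, one step of the sample chain with $\eps=0$ and without killing turns a sample from $x$ into a sample from the diffusion at time $t$, up to $O(\eta)$ in total variation. If $\chi(x)$ is the probability that the sample contains at least two types, then
\[
h_0=P_th_0+O(\zeta),\qquad h_0^\ddagger=\zeta\chi+(1-\zeta)P_th_0^\ddagger+O(\eta).
\]
Iterate these equations until fixation, and use $\E n_f^2\le e^{C_1\sigma}$. We fix $C_0$ so large compared with $C_1$ that
\[
|h_0-\phi_i^{\rm K}|\le e^{-4\sigma},\qquad h_0^\ddagger/\zeta=\sum_{j\ge0}P_{jt}\chi+O(1).
\]
By Lemma~\ref{size}, the whole population at time $t$ has fewer than $R$ ancestors, except with probability $\eta$. Hence $\PP(n_f>1)-\eta\le\chi\le\PP(n_f>0)$, and the last sum equals $\E n_f+O(1)$. It follows that $\tau^{\rm K}=t\,h_0^\ddagger/\zeta+O(t)$.

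\textit{The Moran process.} The same argument gives the same two relations for M and $\eps=1/N$, provided the initial sample is drawn without replacement. Write $\Lambda$ and $\Lambda'$ for the sampling kernels without and with replacement, and $P^{\rm M}$ for the Moran semigroup. Then
\begin{equation}\label{sandwich}
e^{-R^2/N}\Lambda\le\Lambda'\le e^{2R^2/N}P^{\rm M}_{1/N}\Lambda .
\end{equation}
The first inequality holds because $R$ draws are distinct with probability at least $e^{-R^2/N}$. For the second, the draws coincide according to a given partition with $j$ blocks with probability at most $N^{j-R}$. The ancestral graph over a time $1/N$ merges each block into its first member, and has no other event, with probability at least $N^{j-R}e^{-(R^2+\sigma R)/N}$.

Since $P^{\rm M}\phi_i^{\rm M}=\phi_i^{\rm M}$ and $P^{\rm M}\tau^{\rm M}\le\tau^{\rm M}$, Eq.~(\ref{sandwich}) shows that the change of sampling costs a factor of at most $e^{2R^2/N}$. Finally, $e^{\sigma x_i}$ is a submartingale for K, so $\phi_i^{\rm K}\ge\sigma x_ie^{-\sigma}\ge e^{-2\sigma}$. The additive errors $e^{-4\sigma}$ are therefore relative errors $O(1/N)$. Together with (\ref{comp}), this proves the theorem.\epf

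\section{Construction and fixation in counting games}
We now prove Theorem~\ref{t2}. Notation is local to this section, $m$ is fixed, and $N\to\infty$.

Strategies $1$ and $2$ form group I, with total frequency $u$. The other strategies form group II. The frequency $u$ will toss a coin whose bias has opposite signs in the Moran process and in the diffusions. The composition of group II will count the tosses, and the count will decide between strategies $1$ and $2$. The mean fitness of each group will depend on $u$ alone, so the counter has exactly no effect on the coin.

\subsection*{The coin}
Put $q=10u-6\in[-6,4]$, $q_0=2/3$, and
\[
g(q)=-q(q^2-q_0^2)(q^2-1)+\mu\,(q_0^2-q^2)(5q^2-q_0^2),\qquad U(q)=-\int_0^qg .
\]
Direct integration gives $\int_{-q_0}^{q_0}g=0$. The integral $I=\int_{-q_0}^{q_0}g^3$ vanishes at $\mu=0$, where its derivative in $\mu$ is a positive multiple of $(1-q_0^2)(13-5q_0^2)$.

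Fix $\mu>0$ small. Then $I>0$, and $U$ attains its maxima over $[-1,0]$ and $[0,1]$ only at $-q_0$ and $q_0$. These maxima are nondegenerate and have equal height. Moreover $\max_{[0,4]}U<U(-6)$, and
\begin{equation}\label{U}
\max_{[0.9,1]}U<U(0.8),\qquad\max_{[0.4,1]}U<U(2),\qquad\max_{[0,0.4]}U<U(0.5),
\end{equation}
together with the mirror images of (\ref{U}). All these inequalities hold at $\mu=0$ and persist by continuity.

Let $\beta=(\ln N)^2$ and $g_\theta=g+\theta/\beta$, with $\theta$ bounded. The mean fitnesses of the groups will be
\[
f_{\rm I}=1+\beta g_\theta(q)/N,\qquad f_{\rm II}=1-\beta g_\theta(q)/N .
\]
In M, the frequency $u$ is then a birth-death chain. In both K and FP it is the diffusion with generator $u(1-u)(\partial_u^2+2\beta g_\theta\partial_u)$.

For all three processes, round the levels of $q$ named below to the lattice $Nu\in\mathbb Z$. A \textit{toss} starts at $q=0$, has outcome $\pm1$ according to which of these levels is reached first, and ends at the next return to $0$. Call it \textit{regular} if the following hold, with a common sign. After first reaching $\pm0.9$, the path reaches $\pm1$ before $\pm0.8$. It then reaches $\pm0.4$ before $\pm2$. It then reaches $0$ before $\pm0.5$.

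\begin{lemma}\label{coin}
Let $\delta=I\beta^3/(60N^2)$. There is a bounded choice of $\theta=\theta_N$ for which the mean outcome of a toss is $(1+o(1))\delta$ in {\rm M}, and $-(1+o(1))\delta$ in {\rm K} and {\rm FP}. In each process, a toss is regular with probability at least $1-e^{-\beta/C}$. Starting from $q=0$, group I takes over with probability $1-o(1)$, and the mean absorption time of $u$ is at most $e^{C\beta}$.
\end{lemma}

\pf The diffusion has scale density $\varrho(q)=\exp[(\beta U-\theta q)/5]$. Its log-odds in favor of $+1$ are $\ln(\int_{-1}^0\varrho/\int_0^1\varrho)$. By Laplace's method they converge to a constant plus $2\theta q_0/5$. By continuity we can choose a bounded $\theta$ for which they equal $-2\delta$.

In M, the increment of the scale function between $n$ and $n+1$ is proportional to
\[
\prod_{k\le n}\frac{f_{\rm II}}{f_{\rm I}}\bigg|_{u=k/N}=\exp\Big[-2\sum_{k\le n}{\rm artanh}\big(\beta g_\theta(10k/N-6)/N\big)\Big].
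\]
Expand ${\rm artanh}$ to third order. Apply the midpoint rule first to the sum and then on the interval $[n/N,(n+1)/N]$. Up to a common constant and a factor $1+O(\beta^2/N^2)$, the increment equals the integral over that interval of
\[
\varrho(q)\exp\Big[-\frac{\beta^3}{15N^2}\int_0^qg_\theta^3\Big].
\]
On the two sides of $0$, the weight $\varrho$ concentrates at $-q_0$ and $q_0$. The log-odds in M thus exceed those of the diffusion by $(I+o(1))\beta^3/(15N^2)=(4+o(1))\delta$. This gives the two biases.

The claims on regularity and takeover follow from the same scale functions and the inequalities for $U$. The scale densities vary by a factor of at most $e^{C\beta}$. Hence the Green functions are at most $e^{C\beta}$ times the neutral ones, which bounds the absorption time.\epf

\subsection*{The counter}
Let $J=\lfloor(m-10)/6\rfloor$, $\lambda=\lceil N^{2/J}\rceil$ and $\rho=1-1/\lambda$. The counter is a train of $J$ gears, each turning $\lambda$ times more slowly than the one before. A gear must compare the $\lambda$th power of its position with the position of its predecessor. The degree of the equations may not grow with $\lambda$, so this power is produced by a resonator.

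The variables are a real number $b$ and complex numbers $v$, $p_k$, $h_k$, $z_k$. A dot denotes the derivative in an auxiliary time $s$. The equations are
\begin{equation}\label{ode}
\begin{aligned}
\dot b&=\lambda^{-4}\left(b-b^3+q^2-\tfrac12\right),\qquad\dot v=(1-|v|^2+i)\,v,\\
\dot p_k&=\lambda^4\left[1-(1-\rho v\bar z_k)p_k\right],\qquad\dot h_k=i\lambda h_k+\lambda^{-2}(p_k-h_k)&&(0\le k\le J),\\
\dot z_k&=\left[1-|z_k|^2+i\lambda^{-4}\,{\rm Im}(\omega_kh_k\bar h_0)\right]z_k&&(1\le k\le J).
\end{aligned}
\end{equation}
Here $z_0\equiv1$, $\omega_1=q_0^2-(q+ib)^2$, and $\omega_k=z_{k-1}$ for $k\ge2$. The initial values are $q=0$, $b=-1$, $v=z_k=1$, $p_k=\lambda$ and $h_k=\rho^\lambda$. Let $S_n$ be the sum of the first $n$ outcomes.

\begin{lemma}\label{counter}
Suppose that (\ref{ode}) and the initial conditions hold up to additive errors of at most $\lambda^{-20}$. Suppose also that $|\dot q|\le\lambda^{-20}$, and that $q$ stays within $\lambda^{-20}$ of a path whose tosses are regular. If $\lambda$ is large, then for as long as these assumptions hold all variables are bounded by $2\lambda$, and during the $n$th toss
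\[
z_J=\exp(2\pi iS_n/\lambda^J)+O(1/\lambda).
\]
\end{lemma}

\pf \textit{The trigger.} The local extrema of $b-b^3$ are $\pm2/(3\sqrt3)\approx\pm0.385$, at $b=\pm1/\sqrt3$. Call $b$ low if $b\le-1/\sqrt3$ and high if $b\ge1/\sqrt3$. By (\ref{ode}), $|b|\le2$ throughout. A low $b$ stays low while $|q|\le0.91$, and a high $b$ stays high while $|q|\ge0.39$. Since $q$ moves much more slowly than $b$, the variable $b$ is high when $q$ reaches $\pm1$ and low when $q$ reaches $0$.

In a regular toss with outcome $+1$, the point $q+ib$ therefore passes below $q_0$, rises while $q\ge0.79$, returns above $q_0$, and descends while $q\le0.51$. It circles $q_0$ once counterclockwise and does not circle $-q_0$. With outcome $-1$ it circles $-q_0$ once clockwise. It always stays at distance at least $0.1$ from $\pm q_0$. So $1/C\le|\omega_1|\le C$, and the continuous argument $\psi_0$ of $\omega_1$ satisfies
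\[
\psi_0=2\pi S_n+O(1),\qquad\dot\psi_0=O(\lambda^{-4}).
\]

\textit{The resonators.} The radial equations give $|v|,|z_k|=1+O(\lambda^{-20})$. Let $\vartheta_k=\arg(v\bar z_k)$. As long as all $|h_k|\le1$, we have $\dot\vartheta_k=1+O(\lambda^{-4})$. Define
\[
P(\vartheta)=\frac1{1-\rho e^{i\vartheta}},\qquad Y(\vartheta)=\sum_{j\ge0}\frac{\lambda^{-2}\rho^je^{ij\vartheta}}{\lambda^{-2}+i(j-\lambda)} .
\]
Then $|P|\le\lambda$, $|P'|\le\lambda^2$, and $|Y-\rho^\lambda e^{i\lambda\vartheta}|\le1/\lambda$. Also $Y'=i\lambda Y+\lambda^{-2}(P-Y)=O(\lambda)$.

The difference $p_k-P(\vartheta_k)$ obeys a linear equation with damping rate $\lambda^4\,{\rm Re}(1-\rho v\bar z_k)\ge\lambda^3/2$ and forcing $O(\lambda^2)$. It thus stays $O(1/\lambda)$. The difference $h_k-Y(\vartheta_k)$ then obeys a linear equation with damping rate $\lambda^{-2}$ and forcing $O(\lambda^{-3})$. It too stays $O(1/\lambda)$. Hence
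\[
h_k=\rho^\lambda e^{i\lambda\vartheta_k}+O(1/\lambda).
\]
Since $\rho^\lambda\to1/e$, the condition $|h_k|\le1$ is never violated.

\textit{The gears.} For $k\ge1$, let $\psi_k$ be the continuous argument of $z_k$, and put $\chi_k=\psi_{k-1}-\lambda\psi_k$. We have $h_k\bar h_0=\rho^{2\lambda}e^{-i\lambda\psi_k}+O(1/\lambda)$ and $\dot\psi_{k-1}=O(\lambda^{-4})$. Therefore
\[
\dot\chi_k=-\lambda^{-3}\rho^{2\lambda}|\omega_k|\sin\chi_k+O(\lambda^{-4}).
\]
So $\chi_k$, which starts near $0$, cannot leave $[-1,1]$. It follows that $|\psi_J-\lambda^{-J}\psi_0|\le2/\lambda$.\epf

\subsection*{The game}
System (\ref{ode}) has $6J+7$ real variables. Add up to five idle ones, obeying $\dot Z=-Z$ with $Z(0)=0$, to obtain $m-3$ variables $Z_3,\dots,Z_{m-1}$. Write the system as $\dot Z=F(Z,q)$. The polynomial $F$ has degree at most $5$ in $Z$ and $2$ in $q$, and its coefficients are $O(\lambda^4)$.

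Let $r=x_1/u$ and $y_j=x_j/(1-u)$, $j\ge3$, be the frequencies within the two groups. With $y_*=1/(m-2)$, encode the counter by $y_j=y_*(1+\lambda^{-30}Z_j)$ for $3\le j<m$. Set $\Gamma=4\,{\rm Im}\,z_J+1-2r$, and define
\begin{align*}
f_1&=f_{\rm I}+\frac{\lambda^{121}}Nu^2(1-u)(1-r)\,\Gamma,&
f_j&=f_{\rm II}+\frac{\lambda^{91}}N(1-u)^6\,y_mF_j\qquad(3\le j<m),\\
f_2&=f_{\rm I}-\frac{\lambda^{121}}Nu^2(1-u)\,r\,\Gamma,&
f_m&=f_{\rm II}-\frac{\lambda^{91}}N(1-u)^6\sum_{j=3}^{m-1}y_jF_j .
\end{align*}
The group means are exactly $f_{\rm I}$ and $f_{\rm II}$. The powers of $u$ and $1-u$ clear all denominators. Each $N(f_i-1)$ is thus a polynomial in $x$ of degree at most $8$, with coefficients $O(\lambda^{245})$. Since $J\ge m/8$, we have $\lambda^{245}=o(N^{4000/m})=o(Nw)$. After homogenization with powers of $\sum_jx_j=1$, the functions $\Pi_i=(f_i-1)/w$ are therefore the mean payoffs of a nine-player game with entries in $[-1,1]$.

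As initial state, take the lattice level $q=0$, with $r=1/2$ and the values $y_j$ prescribed by the counter, both up to $O(1/N)$.

\medskip
\noindent\textit{Proof of Theorem~\ref{t2}.}
Let $n_*=\lceil\lambda^J/(2\pi\delta)\rceil$, so that $N^3\le n_*\le N^4$. By Lemma~\ref{coin}, with probability $1-o(1)$ the first $n_*$ tosses are regular and are completed by a time $T=e^{C\beta}$. Successive tosses are independent and $n_*=o(\lambda^{2J})$. Kolmogorov's inequality thus gives, with probability $1-o(1)$,
\begin{equation}\label{lln}
2\pi S_n/\lambda^J=\pm n/n_*+o(1)\qquad\text{for all }n\le n_* .
\end{equation}
The sign is $+$ in M, and $-$ in K and FP.

\textit{The counter withstands the noise.}
Stop the process when $|q|>2$ or some $|Z_j|>3\lambda$. Applying the generators to the frequency $y$ of a strategy within its group gives the drift
\[
N'\,y\,(f-f_{\rm group}).
\]
If the group has frequency $u'$, then $N'=N$ for K, $N'=N+1-1/u'$ for FP, and $N'=(N+1)Nu'/(Nu'+1)$ for M. In all cases $N'=N+O(1)$.

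Introduce the time $s$ by $ds/dt=\lambda^{121}y_*(1-u)^6$. In this time the drift of $Z_j$ is $F_j\,[1+O(\lambda^{-29})]$, and that of $q$ is $O(\beta\lambda^{-121})$.

The martingale parts of $u$, $r$ and $y_j$ have jumps $O(1/N)$, and their predictable quadratic variations grow at rate $O(1)$ in $t$. By the martingale Bernstein inequality~\cite{Freedman}, their oscillation over an interval of length $\lambda^{-121}$ exceeds $\lambda^{-60}$ with probability at most $Ce^{-\lambda/C}$. There are $e^{O(\beta)}$ such intervals before time $T$, and $\beta=o(\lambda)$. So with probability $1-o(1)$ this never happens.

Let ${\cal M}(s)$ be the martingale part of $(Z,q,r)$. On the last event, $\Xi(s)=\int_0^se^{s'-s}d{\cal M}(s')$ is $O(\lambda^{-30})$ throughout. The path $(Z,q,r)-\Xi$ is absolutely continuous, and its derivative is the drift plus $\Xi$. Before stopping, $F=O(\lambda^7)$ and $\nabla F=O(\lambda^6)$. This path therefore satisfies the assumptions of Lemma~\ref{counter}. In particular, the bound $3\lambda$ is not reached during the first $n_*$ tosses, and by (\ref{lln})
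\[
{\rm Im}\,z_J=\pm\sin(n/n_*)+o(1)\qquad\text{during the $n$th toss},\quad n\le n_* .
\]

\textit{The count decides the winner.}
Consider M. In the time $s$, the drift of $r$ is $r(1-r)\Gamma$ times a factor between $1/C$ and $C$. During the first $n_*$ tosses, $\Gamma\ge1-2r-o(1)$. The drift is thus bounded below by a positive constant near $r=0.3$, and since $\Xi=o(1)$, $r$ stays above $1/4$.

During the second half of these tosses, $\Gamma\ge4\sin\frac12-1-o(1)>\frac12$. Each toss takes at least one unit of $s$, so this phase lasts at least $n_*/3$ units. While $r\ge1/4$, $\Gamma\ge1/2$ and $|q|\le2$, the process $(1-r)e^{s/C}$ is a supermartingale. Hence, with probability $1-o(1)$, the frequency $x_2$ falls below $e^{-N}$. In K and FP the sign in (\ref{lln}) is reversed, and the same argument shows that $x_1$ falls below $e^{-N}$.

In all three processes $\phi_i(x)\le CNx_i$. This is trivial for M. For the diffusions it holds because $1-e^{-2Nx_i}$ is a supermartingale. Thus $\phi_2^{\rm M}$, $\phi_1^{\rm K}$ and $\phi_1^{\rm FP}$ tend to zero. By Lemma~\ref{coin}, $\phi_1+\phi_2\to1$ in each process, and the theorem follows.\epf

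\section{Conclusion}
We have determined, up to a constant factor in the exponent $\alpha$, the range of selection intensity in which Kimura's diffusion describes fixation for all games with $m$ strategies and a fixed number $d\ge9$ of players. The guaranteed range holds for every $d$, including matrix games. It covers exponentially small probabilities and exponentially long mean times, from any initial state and with no assumption on the replicator dynamics. For three strategies it is the sharp range $w\ll N^{-1/2}$. For many strategies no such criterion holds uniformly, and retaining the selection-dependent noise of the full Fokker-Planck equation does not restore it.

We have not optimized the constant $4000$, and the exact value of $\alpha(m,d)$ remains open for $m\ge4$. The counting games are tuned to the population size and use multiplayer interactions. We do not know whether the same failure occurs in matrix games, or in a single game whose payoffs do not depend on $N$.

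\end{document}
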